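# The Limits of Ordering Retrieval Functions using Clickthrough Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Interleaving compares two retrieval functions by merging their rankings and scoring the clicks. This paper asks whether such a test can be *transitive*, so that no user population produces a cycle of wins. It considers all tests that show each document no later than $c$ times its better rank. The collection is large, and users read from the top with a patience that the test does not know. For $c<5/2$, which includes balanced and team-draft interleaving, the expected score of a transitive test depends on the relevance of the two top results only. For $c<3$, a transitive test must ignore every position after $3\lfloor 1/(3-c)\rfloor-1$, and this bound is attained. From $c=3$ on, any position can be used. For error-free users, however, position $j$ matters only if there are at least $j/c$ relevant documents. It follows that for $c<5/2$ no analysis of the logs can be guaranteed to agree with a metric that looks past the top result.

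## 1 Introduction

Joachims [10] introduced a blind test for retrieval functions. Two rankings are merged into one page, and the clicks decide the winner. The page comes with a guarantee: a link is found after scanning at most twice as many links as in the ranking that places it better. He applied the test to the three pairs among Google, MSNSearch and a baseline, and the three outcomes fit a single order.

Must they? His main theorem says that, under his assumptions, the winner has more relevant links in its top $k$. But $k$ depends on both rankings, so the yardstick changes with the opponent. The question matters whenever the winner of a test becomes the baseline of the next one.

Finding a cycle for one scoring rule is easy. This paper asks whether *any* way of merging and scoring avoids cycles while keeping the guarantee. For users who read from the top with unknown patience, the only such tests compare first results. The obstacle is the guarantee itself, and the analysis determines how far it must be relaxed before each position of the page becomes usable.

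## 2 Previous Work

The bias of the original test under random clicks led to team-draft interleaving [13], which keeps the factor of two. Probabilistic [6] and optimized [12] interleaving give up the factor in order to satisfy other criteria. Simionato et al. [14] correct the credit of the balanced page for trust bias. The criteria in these papers concern one pair of rankings at a time.

The closest negative result is due to Oosterhuis and de Rijke [11]. They show by examples that team-draft, probabilistic and optimized interleaving can each disagree with clickthrough rate. Their remedy needs the position bias, known or estimated. Theorem 5 below covers all pages within the factor of two, all estimators, and all metrics that look past the top result. Cheng et al. [3] study which designs preserve the sign of an A/B test for unordered assortments under choice models.

Transitivity is assumed in early work on dueling bandits [16]. Violations of its strong form have been observed in interleaving data [15], and later methods avoid the assumption [5, 14]. In the ranking duel [7], where the higher rank wins, even the optimal ranking can be beaten. To my knowledge, it has not been determined which interleaving tests can be transitive.

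Several tools below are standard. Lemma 1 combines Condorcet's rotation with the fact that a flow with zero sum on all triangles has a potential [8]. The duality step in Theorem 5 is familiar from partial monitoring [2]. Theorem 6 is a money-pump argument in the spirit of McKelvey [9]. The new part is the graph of Section 5 and the exact condition for it to be connected.

## 3 Cycles in Clickthrough Data

Consider a user who wants one document and clicks on it if she sees it. Ranking $A$ has it first, $B$ second and $C$ third, and $B$ and $C$ have different top results. On any page within the factor of two, the document is among the first two links when $A$ takes part. When $B$ meets $C$, it is third or fourth.

| Credit for a click | Links read | $A$ vs. $B$ | $B$ vs. $C$ | $C$ vs. $A$ | Sum |
|---|---|---|---|---|---|
| 1 for the better rank, as in [10] | 2 | 1 | 0 | −1 | 0 |
| | 4 | 1 | 1 | −1 | **1** |
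| difference of the ranks | 2 | 1 | 0 | −2 | **−1** |
| | 4 | 1 | 1 | −2 | 0 |

Table 1: Scores around a triangle of rankings.

A nonzero sum produces a cycle, as Lemma 1 shows. Each rule in Table 1 works for one user and fails for the other. No rule that rewards $B$ over $C$ works for both, because the two users click identically in the tests that involve $A$.

Real users click several times, and later clicks reveal something about their patience. The rest of the paper determines how much a test can gain from this.

## 4 Blind Tests with Low Usability Impact

### 4.1 A General Experiment Setup

A *ranking* $A=(a_1,a_2,\dots)$ is an ordering of a collection $\mathcal D$. Write $A_k=\{a_1,\dots,a_k\}$. Users read at most $n\ge4$ links, and $|\mathcal D|\ge 3n$ is finite.

For two rankings $A$ and $B$, let $\rho(d)$ be the smaller of the two ranks of document $d$. A *page* $L=(d_1,d_2,\dots)$ is also an ordering of $\mathcal D$. For a real $c\ge2$, the page has *stretch $c$* if every document $d$ appears at a position at most $c\rho(d)$. A *balanced* page sorts the documents by $\rho$. It has stretch 2, since $|A_k\cup B_k|\le 2k$.

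**Experiment Setup 1 (Test with Stretch $c$)** *Given $A$ and $B$, a page $L$ with stretch $c$ is drawn from a distribution that depends on $A$ and $B$. The click vector $x\in\{0,1\}^n$ is recorded and receives a real score $s_{A,B}(L,x)$. Exchanging $A$ and $B$ preserves the distribution and negates the score.*

Hidden randomness, such as team assignments, is covered by averaging the score given the page. The t-test of [10] uses the normalized difference of the click counts as its score, and the sign test uses the sign of that difference.

### 4.2 The User Model

A user has a *type* $(l,r)$. It consists of a patience $l\in\{1,\dots,n\}$ and binary relevance values $r\in\{0,1\}^{\mathcal D}$. Fix numbers $0\le q_j<p_j\le1$. Let $z_j(d)=p_j$ if $d$ is relevant, and $z_j(d)=q_j$ otherwise.

**Assumption 1** *The user makes no clicks below position $l$. Given her clicks above position $j\le l$, she clicks on $d_j$ with probability $e_j\,z_j(d_j)$. Here $e_j\in[0,1]$ is a fixed function of the documents above position $j$, their relevance, and the clicks on them.*

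Intuitively, $e_j$ is the probability of examining the link. The assumption covers the position-based, cascade and dynamic Bayesian network models [4] and trust bias [1], each cut off at depth $l$. The designer of the test may know $e_j$, $p_j$ and $q_j$, but not the distribution of types.

The *plain reader* is the special case $e_j=1$, $p_j=p$, $q_j=q$. She is *error-free* if $p=1$ and $q=0$. Assumption 1 is in force throughout, and results that need the plain reader say so.

### 4.3 Transitivity

The *margin* $\mu_l(A,B;r)$ is the expected score for a user of type $(l,r)$. The contribution of position $j$ is
$$\Delta_1=\mu_1,\qquad \Delta_j=\mu_j-\mu_{j-1}\quad(j\ge2).$$
A test *ignores position $j$* if $\Delta_j$ is identically zero. If it ignores all positions after $J$, then discarding the clicks below $J$ changes no margin.

A *population* is a finitely supported distribution over pairs of a query and a type. A retrieval function maps queries to rankings. One function *beats* another if the average margin is positive. The test is *transitive* if no population admits functions $F,G,H$ such that $F$ beats $G$, $G$ beats $H$, and $H$ beats $F$.

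A *metric* is any real function $u(A;l,r)$. Its value for a retrieval function is the population average. Merely excluding cycles of length three already forces a test to measure a metric.

**Lemma 1** *A test is transitive iff there is a metric $u$ with*
$$\mu_l(A,B;r)=u(A;l,r)-u(B;l,r)\quad\text{for all }A,B,l,r.\tag{1}$$

**Proof** If (1) holds, the average of $u$ orders the retrieval functions.

For the converse, suppose that $h=\mu(A,B)+\mu(B,C)+\mu(C,A)$ is nonzero for some type. After exchanging two rankings if necessary, $h>0$. Take three equally likely queries, all with this type. Let $F$, $G$ and $H$ answer them with $(A,B,C)$, $(B,C,A)$ and $(C,A,B)$. Each function beats the next by $h/3$. So a transitive test always has $h=0$, and $u(A)=\mu(A,O)$ satisfies (1) for any fixed ranking $O$. ∎

These cycles need no special distribution of patience. If $h\neq0$ for one value of $l$, its average over $l$ is nonzero for every distribution outside a hyperplane.

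## 5 Theoretical Analysis

### 5.1 Connecting Transitivity and Page Layout

For $T\subseteq\mathcal D$, let $z_j^T=\prod_{d\in T}z_j(d)$. Since $p_j\ne q_j$, for each $j$ these products form a basis of the real functions of $r$. Every metric therefore has a unique expansion
$$u(A;l,r)=\sum_{j\le l}\ \sum_{T\subseteq\mathcal D}w_{j,T}(A)\,z_j^T.\tag{2}$$

Say that $T$ *ends at $j$* on a page if $d_j\in T\subseteq\{d_1,\dots,d_j\}$. By convention, the empty set ends at 1 and nowhere else.

Let $\Gamma_{j,T}$ be the graph whose vertices are the rankings. Two rankings are adjacent if they have *no* page with stretch $c$ on which $T$ ends at $j$. Intuitively, an edge marks a comparison in which the term $z_j^T$ cannot be observed.

**Theorem 1** *If a test with stretch $c$ satisfies (1), then each $w_{j,T}$ is constant on every connected component of $\Gamma_{j,T}$. For the plain reader, every metric with this property satisfies (1) for some test with stretch $c$.*

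**Proof** Fix a page $L$ and $j\ge2$. Users with patience $j-1$ and $j$ behave identically above position $j$. Their expected scores therefore differ by
$$z_j(d_j)\sum_{y\in\{0,1\}^{j-1}}\Pr(y)\,e_j(y)\,\bigl[s(L,y10\cdots0)-s(L,y00\cdots0)\bigr].\tag{3}$$
The sum depends on $r$ only through $d_1,\dots,d_{j-1}$. It is thus a linear combination of products $z_j^S$ with $S\subseteq\{d_1,\dots,d_{j-1}\}$. Hence (3) involves only sets that end at $j$ on $L$. The same is true of the expected score for $j=1$, which is (3) plus the constant $s(L,0\cdots0)$.

Now average over the pages. If $A$ and $B$ are adjacent in $\Gamma_{j,T}$, the coefficient of $z_j^T$ in $\Delta_j(A,B;\cdot)$ is zero. By (1) and (2), this coefficient is $w_{j,T}(A)-w_{j,T}(B)$.

For the converse, fix $A$ and $B$, and list the $K$ pairs $(j,T)$ with $w_{j,T}(A)\ne w_{j,T}(B)$. If $K=0$, use the score zero. Otherwise draw one pair uniformly. The rankings are not adjacent in $\Gamma_{j,T}$, so the test can show a page on which $T$ ends at $j$. Give the score $K\,(w_{j,T}(A)-w_{j,T}(B))$ if all of $T$ is clicked, and zero otherwise. The plain reader clicks all of $T$ with probability $z_j^T$ if $l\ge j$, and never if $l<j$. This gives (1). ∎

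### 5.2 Which Positions Can a Transitive Test Use?

By Theorem 1, position $j$ is ignored if all the graphs $\Gamma_{j,T}$ are connected. Edges arise for two opposite reasons. The guarantee may force $T$ to be shown too early, or it may leave no room for $T$.

**Lemma 2** *Let $j\ge2$ and $m=\lceil j/c\rceil$. The graph $\Gamma_{j,T}$ is connected if $|T|<m$. If $cm<3m-1$, it is connected for every $T$.*

**Proof** Note that $c(m-1)<j\le cm$. This gives two rules.

*Too early:* If $T\subseteq A_{m-1}\cup B_{m-1}$, then $A$ and $B$ are adjacent. All of $T$ must appear by position $c(m-1)<j$.

*No room:* If $|T\cup A_m\cup B_m|>cm$, then $A$ and $B$ are adjacent. If $T$ ended at $j$, all these documents would appear by position $cm$.

If $|T|<m$, a ranking that starts with $T$ is adjacent to all others by the first rule. This proves the first claim.

Now let $cm<3m-1$. Since $c\ge2$, this implies $m\ge2$ and $j\ge3$. If $|T|>j$ the graph is complete, so assume $m\le|T|\le j$. Call a ranking $A$ *low* if $|T\setminus A_m|\ge m-1$.

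*Any two low rankings $A,A'$ are connected.* Choose $B$ with $B_m$ disjoint from $T\cup A_m\cup A'_m$. This is possible because $j+3m\le j+3(j+1)/2\le3j\le|\mathcal D|$. Then
$$|T\cup A_m\cup B_m|\ge(m-1)+2m>cm,$$
and the same holds for $A'$. By the second rule, $B$ is a common neighbor.

*Every other ranking $A$ is connected to a low one.* Here $|T\setminus A_m|\le m-2$. Hence $|T\setminus A_{m-1}|\le m-1$ and $|T|\le2m-2$. Choose $B$ with
$$T\setminus A_{m-1}\subseteq B_{m-1}\subseteq T.$$
The set $T\setminus B_{m-1}$ has $|T|-m+1\le m-1$ elements. Let $C$ list these first, and fill its remaining ranks up to $m$ with documents outside $T$. By the first rule, $B$ is adjacent or equal to each of $A$ and $C$. The set $C_m$ misses the $m-1$ documents of $B_{m-1}\subseteq T$, so $C$ is low. ∎

The inequality $cm<3m-1$ is the right one. When it fails, there is enough room for a transitive test.

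**Lemma 3** *Let $m\ge1$, $cm\ge3m-1$ and $3m-2\le j\le\min(cm,n)$. Put $T(A)=\{a_m,\dots,a_{2m-1}\}$. For the plain reader, there is a test with stretch $c$, scores in $\{-1,0,1\}$, and margin*
$$\mu_l(A,B;r)=\begin{cases}\tfrac12\bigl(z_j^{T(A)}-z_j^{T(B)}\bigr)&\text{if }l\ge j,\\ 0&\text{otherwise.}\end{cases}$$

**Proof** The main step is to build a page on which $T=T(A)$ ends at $j$. Since $|T|=m$, there is a document $t\in T\setminus B_{m-1}$. It also lies outside $A_{m-1}$, so $\rho(t)\ge m$. List the other documents in three groups:

1. $A_{m-1}\cup B_{m-1}$, sorted by $\rho$;
2. the remaining documents of $T\setminus\{t\}$;
3. all the rest, sorted by $\rho$.

Then insert $t$ at position $j$. The first two groups contain at most $3m-3<j$ documents, so $T$ ends at $j$.

It remains to check the stretch. A document of the first group is at a position at most $2\rho$. The second group and $t$ have $\rho\ge m$ and positions at most $j\le cm$. Consider a document of the third group, with $\rho=i\ge m$. This document and all those above it lie in $A_i\cup B_i\cup T$. Since $a_m\in A_i$, that set has at most $2i+m-1$ elements. Finally, $m-1\le(c-2)m\le(c-2)i$, so the position is at most $ci$.

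The test tosses a fair coin. On heads, it shows this page and scores $+1$ if all of $T(A)$ is clicked. On tails, it does the same for $B$ with the score $-1$. All other outcomes score zero. ∎

Together, the two lemmas locate the last usable position.

**Theorem 2** *Let $2\le c<3$ and*
$$J=3\left\lfloor\frac1{3-c}\right\rfloor-1.$$
*Every transitive test with stretch $c$ ignores all positions after $J$. For the plain reader and $J\le n$, some transitive test with stretch $c$ does not ignore position $J$.*

**Proof** Let $m^*=\lfloor1/(3-c)\rfloor\ge1$. For an integer $m$, the inequality $cm\ge3m-1$ holds iff $m\le m^*$.

If $j>J$, then $j\ge3m^*>cm^*$, so $m=\lceil j/c\rceil>m^*$. By Lemma 2, every $\Gamma_{j,T}$ is connected. By Lemma 1 and Theorem 1, $\Delta_j=0$.

For the second claim, apply Lemma 3 with $m=m^*$ and $j=J$. The resulting test is transitive by Lemma 1. ∎

| Stretch $c$ | $[2,\frac52)$ | $[\frac52,\frac83)$ | $[\frac83,\frac{11}4)$ | $\cdots$ | $\ge3$ |
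|---|---|---|---|---|---|
| Last usable position | 2 | 5 | 8 | $\cdots$ | no limit |

Table 2: The part of the page available to a transitive test. The last column is proved in Theorem 4.

### 5.3 What Remains at Stretch Two?

**Theorem 3** *Let $c<5/2$. Every transitive test with stretch $c$ satisfies (1) with a metric $u(A;l,r)$ that depends on $r$ only through $r(a_1)$. If the margins are also invariant under renaming the documents, then for some constants $\gamma_l$,*
$$\mu_l(A,B;r)=\gamma_l\,\bigl(r(a_1)-r(b_1)\bigr).$$

**Proof** Here $J=2$, so only $j\in\{1,2\}$ matters in (2). Adding a constant to a function $w_{j,T}$ changes no margin. We may therefore set $w_{j,T}=0$ on any one component of its graph.

Both $a_1$ and $b_1$ must be among the first two links. The cases are as follows.

- If $|T|>j$, or if $T=\emptyset$ and $j=2$, the graph is complete.
- If $|T|=j=2$, a ranking whose top result is outside $T$ is adjacent to all others.
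- If $T=\{d\}$, two rankings are adjacent whenever their top results differ from each other and from $d$. So all rankings with $a_1\ne d$ lie in one component.

Only $w_{1,\emptyset}(A)$ and the terms with $T=\{a_1\}$ remain. This gives $u(A;l,r)=\alpha_l(A)+\gamma_l(A)\,r(a_1)$.

Now assume invariance. For $b_1\ne a_1$, the number $\gamma_l(A)$ is the coefficient of $r(a_1)$ in $\mu_l(A,B;r)$. Any ranking can be renamed into any other, so $\gamma_l$ is constant. Taking $r=0$ shows that, for each renaming $\sigma$, the difference $\alpha_l(\sigma A)-\alpha_l(A)$ does not depend on $A$. Its sum over all $A$ is zero, so $\alpha_l$ is constant too. ∎

In words, a transitive test with the guarantee of [10] measures precision at 1 at best. Balanced and team-draft interleaving respond to more than this for the plain reader, and so does any useful refinement of their credit rules. All such tests have cycles.

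The constant $5/2$ is sharp for $n\ge5$. At $c=5/2$, Lemma 3 with $m=2$ and $j=5$ gives a transitive test that depends on the second and third results.

### 5.4 Does a Larger Stretch Help?

The test of Lemma 3 scores only sessions with at least $m$ clicks. The next theorem shows that this kind of weakness is unavoidable at every stretch.

**Theorem 4** *Consider the plain reader and a transitive test with stretch $c$ and scores in $[-1,1]$. If $R$ documents are relevant, then for $j\ge2$,*
$$|\Delta_j|\le2\Pr\bigl(\mathrm{Bin}(j,q)\ge\lceil j/c\rceil-R\bigr).\tag{4}$$
*In particular, for $q=0$ position $j$ contributes nothing unless $R\ge\lceil j/c\rceil$. For $c\ge3$ and every $j\le n$, some such test has $\Delta_j\ne0$ with $R=\lceil j/c\rceil$.*

**Proof** Let $m=\lceil j/c\rceil$. The bound is trivial for $R\ge m$, so assume $R<m$. Fix $A$ and $B$.

Consider an auxiliary reader who clicks on each document $d$ that she reaches independently with probability $\zeta_d$. Let $P(\zeta)$ be the difference between her expected scores at patience $j$ and $j-1$. This polynomial is multilinear and agrees with $\Delta_j$ on $\{q,p\}^{\mathcal D}$. So its coefficients are $w_{j,T}(A)-w_{j,T}(B)$. By Lemma 2 and Theorem 1, all its monomials have degree at least $m$.

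Put $\zeta_d=p$ on the relevant documents and $\zeta_d=\lambda$ on the others. Every monomial contains at least $m-R$ non-relevant documents, so $\lambda^{m-R}$ divides $P$.

This reader can be simulated as follows. Mark each of the first $j$ positions independently with probability $\lambda$, and click on a non-relevant link iff its position is marked. Conditioning on the number of marks gives
$$P=\sum_{i=0}^j\binom ji\lambda^i(1-\lambda)^{j-i}\beta_i,$$
where $|\beta_i|\le2$ and $\beta_i$ does not depend on $\lambda$. The smallest $i$ with $\beta_i\ne0$ is the order of vanishing of $P$ at $\lambda=0$. Hence $\beta_i=0$ for $i<m-R$. Setting $\lambda=q$ gives (4).

If $c\ge3$, then $cm\ge3m$ and $j>c(m-1)\ge3m-3$, so Lemma 3 applies. Let exactly the $m$ documents of $T(A)$ be relevant, and choose $B$ with $T(B)\ne T(A)$. Then $\Delta_j>0$. ∎

For fixed $R$ and $q<1/c$, the bound (4) decays exponentially in $j$. So when few documents are relevant, a transitive test obtains almost all of its margin near the top of the page.

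Stretch 3 does allow a test to bring deep results to the top. Choose a rank $k$ with probability $v_k$, and one of the two rankings by a fair coin. Move that ranking's $k$-th document to the top of a balanced page. Score a click on it $+1$ for $A$ and $-1$ for $B$. Every position is at most $2\rho+1\le3\rho$, and the margin is
$$\tfrac12\,e_1(p_1-q_1)\sum_kv_k\bigl(r(a_k)-r(b_k)\bigr).$$
This is a multiple of the difference in discounted cumulative gain with discounts $v_k$. Randomizing one slot is a familiar device from counterfactual evaluation. Its price is that the first link may be a poor one and all other clicks go unused.

## 6 Consequences

### 6.1 Can a Metric Be Recovered from the Logs?

So far, tests have averaged one score per session. One might hope to do better by fitting a click model to the whole log, or by choosing pages adaptively. Without further assumptions on the population, neither helps.

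**Theorem 5** *Let $c<5/2$, and let $u$ be a metric. Suppose that for some $A,B,l$ the difference $u(A;l,r)-u(B;l,r)$ is not determined by $r(a_1)$ and $r(b_1)$. Then there are retrieval functions $F,G$ and two populations with the same query frequencies such that:*

1. *for every query and every page with stretch $c$, the clicks have the same distribution in both populations;*
2. *$u$ strictly prefers $F$ in one population and $G$ in the other.*

**Proof** For a pair $A,B$, consider the functions $(l,r)\mapsto\Pr(x\mid L,l,r)$, where $x$ is a click vector and $L$ is a page with stretch $c$. Let $V(A,B)$ be their linear span. It contains the constants.

Suppose $u(A)-u(B)\in V(A,B)$ for all pairs. Drawing the page uniformly and using the rescaled coefficients as scores then gives a test satisfying (1). This test is transitive, which contradicts Theorem 3.

So $f=u(A)-u(B)$ lies outside $V(A,B)$ for some pair. Hence there is a signed measure $\nu$ on types that annihilates $V(A,B)$ and has $\nu(f)>0$. Its total mass is zero. After scaling, $\nu=\nu^+-\nu^-$ for two probability distributions, and these give the same clicks on every page with stretch $c$.

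Take two equally likely queries. Let $F$ answer them with $(A,B)$ and $G$ with $(B,A)$. In the first population, the types for the two queries follow $(\nu^+,\nu^-)$. In the second, they follow $(\nu^-,\nu^+)$. The advantage of $F$ is $\nu(f)/2$ in the first and $-\nu(f)/2$ in the second. ∎

If users are drawn independently, every procedure restricted to these pages sees identically distributed logs in the two populations. The theorem applies even to metrics that count only links within the user's reach, such as the number of relevant documents in $A_{\lfloor l/2\rfloor}$. Note that patience and relevance may be correlated in these populations.

### 6.2 Where Can a Chain of Wins Lead?

A cycle might seem harmless if it involves only equally good functions. However, a cycle on a small part of the traffic can conceal a large loss on the rest.

**Theorem 6** *Consider a test that is not transitive. Fix $0<\epsilon<1$, a type $(l,r)$, and any two rankings $X,Y$. There are a population and functions $F_0,\dots,F_K$, each beating its predecessor, such that for every metric $u$,*
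$$u(F_i)-u(F_0)=(1-\epsilon)\,\frac iK\,\bigl(u(Y;l,r)-u(X;l,r)\bigr).$$

**Proof** Give total weight $\epsilon$ to the three queries from the proof of Lemma 1. On them, let $F_0,F_1,F_2,\dots$ run through $H,G,F,H,\dots$. Each step gains a margin of $\epsilon h/3$ and leaves every metric unchanged.

Add $K$ queries of type $(l,r)$, each with weight $(1-\epsilon)/K$. Let $F_i$ return $Y$ on the first $i$ of them and $X$ on the others. Each step loses a margin of at most $|\mu_l(Y,X;r)|/K$ on these queries. For large $K$, this is less than $\epsilon h/3$. ∎

Take $X$ to be a perfect ranking and $Y$ its reverse. Every new function wins its test, yet every step is strictly worse under each metric that prefers $X$ to $Y$.

### 6.3 What Restores Transitivity?

One remedy is to observe the patience. If $l$ is known, show a balanced page, put $k=\lfloor l/2\rfloor$, and subtract the clicks in $B_k$ from those in $A_k$. Both sets lie within the first $l$ links. For the plain reader, the margin is therefore $p-q$ times the difference in the numbers of relevant documents, and (1) holds. Joachims [10] approximates $l$ by the last click. Theorem 3 shows that no estimate from clicks can take the place of the true value here.

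Another remedy is to break the guarantee occasionally, as probabilistic and optimized interleaving do. Theorems 2–5 do not apply to tests of unbounded stretch, but the signal is then limited by how often the guarantee is broken.

**Proposition 1** *Consider a transitive test with arbitrary pages and scores in $[-1,1]$. Suppose each of the two top results is always shown below position $j$ with probability at most $\delta$. Then for the error-free plain reader with one relevant document, $|\mu_l-\mu_j|\le4\delta$ for all $l>j$ and all pairs of rankings.*

**Proof** Let $A$ rank the relevant document first. By Lemma 1, $\mu(B,C)=\mu(B,A)+\mu(A,C)$. In each test on the right, users with patience $j$ and $l$ click differently with probability at most $\delta$. So each term changes by at most $2\delta$. ∎

## 7 Conclusions and Future Work

This paper determined which parts of an interleaved page a transitive test can use when users read from the top with unknown patience. With the original factor of two, only the relevance of the top results can count. Further positions become available in steps, at the stretches $3-1/m$. At stretch 3 all positions are available, but for plain readers who seldom click on non-relevant links, deep positions carry little signal unless many documents are relevant.

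The results concern what a test can guarantee. They do not say how often cycles occur in real traffic, and the proofs use rankings that differ widely. It remains open which tests are transitive when all functions reorder one short list of candidates. It would also be useful to know how small the cycles can be made when users click often, and how accurately scrolling must reveal patience for the first remedy of Section 6.3 to work.
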